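\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Near-Optimal Control and Sizing of Lossy Storage in Near-Linear Time under Independent Discrete Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Wang, Yu and Wu showed that, for lossless storage and independent demands, one sequence of virtual reservations is optimal against a Time-of-Use (ToU) tariff at every capacity. We allow conversion losses and dependent demands, and ask how fast such reservations can be found. Suppose that there are $n$ periods, that demands lie in $\{0,\dots,D\}$ with tabulated laws, and that the storage has no power limits. Dynamic programming then fills a table of order $n^2D$ entries. For independent demands, any tariff and any efficiency, we compute reservations that are $\varepsilon$-optimal at all capacities, together with the whole saving curve, in time $\tO(nD)$. This is nearly the size of the input, and the dependence on $1/\varepsilon$ is polylogarithmic. For demand driven by an observed Markov chain with a fixed number of states, we obtain time $\tO(n^{3/2}D)$, and $\tO(nD)$ if the storage is lossless and the number of price tiers is fixed. If either of the last two conditions is dropped, five states suffice to encode Boolean matrix multiplication.
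\end{abstract}

\section{Introduction}

As renewable generation grows, storage is expected to move energy across days and seasons as well as hours. An investor must then compare many capacities over a long horizon, and the value of each capacity is the solution of a stochastic control problem.

\subsection{Opportunities and Challenges}

Wang \emph{et al.} \cite[Theorem 3.4]{WWYW} found that under ToU pricing these problems have a common solution. A single sequence of \emph{virtual reservations}, truncated at the capacity, is optimal for all of them. Their theorem assumes lossless storage and independent demands with smooth positive densities. It comes with no bound on the running time, and dependent demand is left open.

With demands of at most $D$ units, the reservations are read from $n$ marginal value curves on $N=nD$ storage levels. Writing these curves down takes time quadratic in $n$. The usual way to skip periods is to combine their convolutions by the fast Fourier transform (FFT), but here the update changes its form at the reservations. These are unknown in advance and can jump across much of the grid, period after period. With losses, the curve on both sides of the discharging reservation is needed later.

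For independent demands we reduce the time to $\tO(N)$, for every tariff and every efficiency (Theorem~\ref{thm:main}). We store the increments of the curve as a sum of localized packets, and touch only the packets that cover a level being examined. The key fact is that packets which meet at one level have recently been exposed to almost the same demands. Their sum therefore has only $\tO(D)$ significant Fourier coefficients, however wide it is. For Markov demand we give a subquadratic algorithm, and a reduction that explains when near-linear time should not be expected (Theorem~\ref{thm:hard}).

\subsection{Related Work}

The form of the optimal policy is well understood. Van de Ven \emph{et al.} prove that two thresholds are optimal for a lossy battery of fixed capacity \cite{vdV}. Berling and Mart\'inez-de-Alb\'eniz analyze purchasing at random prices one unit at a time \cite{BM}. Xu \emph{et al.} \cite{Xu} and Zheng \emph{et al.} \cite{Zheng} derive recursions for the marginal value of stored energy. Our structural Lemma~\ref{lem:structure} is a short combination of these ideas with that of \cite{WWYW}; our main contribution is the running time.

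On the computational side, Tseng and Luo solve deterministic chains in near-linear time \cite{TL}. Girard propagates exact value functions, also on scenario trees, in quadratic worst-case time \cite{Girard}. Halman \emph{et al.} give approximation schemes for stochastic inventory control \cite{H09,H15}. These accept demands written in binary, which we do not, but their cost is polynomial in $1/\varepsilon$. Ahmad \emph{et al.} use the FFT to skip time steps of linear recursions \cite{A21}, and of option pricing recursions whose free boundary moves by at most one cell per step \cite{A23}. Gregory treats three-point recursions on a moving interval, at a cost governed by the total variation of its boundary \cite{Gregory}. Our Markov algorithm builds on this use of the FFT. Our bounds, however, do not depend on the variation of the reservations. For independent demands we also use the Fourier sparsity of sums of independent integer variables, an idea taken from Diakonikolas \emph{et al.} \cite{DKS}.

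Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} states the results on control and sizing, Section~\ref{sec:hard} gives the reduction, and Section~\ref{sec:end} concludes. All proofs are in the Appendix.

\section{System Model}\label{sec:model}

The horizon has $n$ periods with prices $\pi_i\ge0$, which take $K$ distinct values. As in \cite{WWYW}, the last period is the cheapest. In period $i$ the user observes a state $s_i$ and a demand $X_i\ge0$. Given the past, the pair $(s_i,X_i)$ has a known law that depends only on $i$ and $s_{i-1}$, and $s_0$ is fixed. A single state describes independent demands. Taking the whole history as the state describes arbitrary dependence.

The storage has capacity $C$ and round-trip efficiency $\eta\in(0,1]$. We measure its content in deliverable energy. Thus adding a unit costs $a_i=\pi_i/\eta$, and withdrawing a unit saves $b_i=\pi_i$. The storage starts full and is refilled at the end at the off-peak cost $\rho=a_n$.

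\subsection{Assumptions}

\textbf{A1}. Demand does not respond to prices, and no energy is sold to the grid.

\textbf{A2}. The storage has no self-discharge and no power limits.

\textbf{A3}. There are $S$ states, and $X_i\in\{0,\dots,D\}$. The transition laws are given as tables. All input numbers are ratios of $\lambda$-bit integers, and the target accuracy is $\varepsilon=2^{-\lambda}$.

We need A3 only for the computational results. We take $D$ to be a power of two, which at most doubles it, and put $N=nD$. Our algorithms are deterministic and run on a random access machine that pays for arithmetic by the bit. The notation $\tO$ hides factors polynomial in $\lambda+\log(NS)$.

\subsection{Dynamic Programming Formulation}

Starting from $r_0=C$, the user sees $(s_i,X_i)$ and chooses the next level $r_i\in[(r_{i-1}-X_i)^+,C]$. The expected saving over a user without storage is
\begin{equation}\label{eq:saving}
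\E\Big[\sum_{i=1}^n\big(b_i(r_{i-1}-r_i)^+-a_i(r_i-r_{i-1})^+\big)-\rho(C-r_n)\Big].
\end{equation}
Let $G(C)$ be its maximum over all policies that use only the observations made so far.

With losses, each period and state needs two virtual reservations, $0\le L_i(s)\le U_i(s)\le\infty$. The user charges up to the first and discharges down to the second:
\begin{equation}\label{eq:policy}
r_i=\min\Big\{C,\ \max\big\{L_i(s_i),\ \min\{U_i(s_i),r_{i-1}\},\ r_{i-1}-X_i\big\}\Big\}.
\end{equation}
With one state and $L_i=U_i$, this is the policy of \cite{WWYW}. We call the reservations \emph{$\varepsilon$-optimal} if (\ref{eq:policy}) saves at least $G(C)-\varepsilon$ for every real $C\ge0$.

\section{Optimal Storage Sizing}\label{sec:main}

We first characterize the reservations and show how to compute them. The same computation then yields the capacity to buy.

\subsection{Optimal Control Policy}

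For a nonincreasing function $w$ on $(0,\infty)$, extended by $+\infty$ on $(-\infty,0]$, put
\[
\Phi_i(w;r,x)=\min\big\{a_i,\ \max\{w(r),\ \min\{b_i,w(r-x)\}\}\big\}.
\]
Define the \emph{marginal value curves}, for $r>0$, by
\begin{equation}\label{eq:w}
w_n(s,r)=\rho,\qquad w_{i-1}(s,r)=\E\big[\Phi_i(w_i(s_i,\cdot);r,X_i)\mid s_{i-1}=s\big].
\end{equation}
By induction they are bounded, nonincreasing and left-continuous. They do not involve $C$.

Call $M\in[0,\infty]$ a \emph{crossing} of $w$ at price $c$ if $w\ge c$ on $(0,M]$ and $w\le c$ on $(M,\infty)$. One crossing is $\sup\{r:w(r)>c\}$.

\begin{lemma}\label{lem:structure}
Assume A1 and A2, with any standard Borel state space and any demand laws. Let $L_i(s)\le U_i(s)$ be measurable crossings of $w_i(s,\cdot)$ at $a_i$ and $b_i$. Then (\ref{eq:policy}) is optimal for every $C$, and
\begin{equation}\label{eq:MR}
G(C)=\int_0^C MR(r)\,dr,\qquad MR(r)=w_0(s_0,r)-\rho+\sum_{i=1}^n\E\big(w_i(s_i,r)-a_i\big)^+.
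\end{equation}
The same holds for any bounded measurable state-dependent prices $a_i(s)\ge b_i(s)$.
\end{lemma}

\textbf{Remark:} The value of the $r$-th stored unit depends only on the units at or below it. This is why the capacity plays no role, even with losses and dependent demands.

From now on we assume A3, so the curves are constant on each interval $(r-1,r]$ with $r$ an integer. Since $w_i\ge\rho$, the value $U_i=\infty$ is a crossing whenever $b_i<\rho$. In such a period we output $U_i=\infty$, and for the computation we replace $X_i$ by $0$ and $b_i$ by $a_i$. This changes neither $G$ nor the saving of the output policy. Hence we may assume $a_i\ge b_i\ge\rho$.

Once the reservations are fixed, the recursion becomes affine. Put
\begin{equation}\label{eq:four}
\Psi_{i,s}(z;r,x)=\begin{cases}
a_i,& r\le L_i(s),\\
z(r),& L_i(s)<r\le U_i(s),\\
b_i,& U_i(s)<r\le U_i(s)+x,\\
z(r-x),& r>U_i(s)+x.
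\end{cases}
\end{equation}
This equals $\Phi_i(z;r,x)$ when $z$ is nonincreasing and the reservations are its crossings. For arbitrary integer reservations and $r\in\mathbb Z$, define $z_n=\rho$, $g_n=0$ and
\begin{equation}\label{eq:z}
\begin{split}
z_{i-1}(s,r)&=\E\big[\Psi_{i,s_i}(z_i(s_i,\cdot);r,X_i)\mid s_{i-1}=s\big],\\
g_{i-1}(r)&=g_i(r)+\E\big[(z_i(s_i,r)-a_i)\one\{r\le L_i(s_i)\}\big].
\end{split}
\end{equation}

Let $\delta=\varepsilon/(6n^2N)$. An \emph{evaluator} is a data structure that returns $z_i(s,r)$ within $\delta$ once it has received the reservations of all periods after $i$. Repeated queries get the same answer. At the end it returns $z_0(s_0,r)-\rho+g_0(r)$ within $\delta$ for $r=1,\dots,N$.

Algorithm~\ref{alg} is the backward binary search of \cite{WWYW}, run on an evaluator. It uses a search limit $\bar r_i$. If $\eta=1$ and $i<n$, then $\bar r_i=(j-1-i)D$, where $j$ is the first later period with $\pi_j\le\pi_i$. Otherwise $\bar r_i=N$. One pass with a stack finds all the limits.

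\begin{algorithm}
\caption{Virtual Reservations and Saving Curve}\label{alg}
\begin{algorithmic}[1]
\For{$i=n,\dots,1$, each state $s$, and $c=a_i,b_i$}
\State $lo\gets0$; $hi\gets$ the least power of two exceeding $N$
\While{$hi-lo>1$}
\State $r\gets(lo+hi)/2$
\If{$r\le\bar r_i$ and the evaluator's answer for $z_i(s,r)$ exceeds $c$}
\State $lo\gets r$
\Else
\State $hi\gets r$
\EndIf
\EndWhile
\State record $lo$ as $L_i(s)$ for $c=a_i$, and as $U_i(s)$ for $c=b_i$
\EndFor
\State \Return the reservations, and the prefix sums of the evaluator's final output
\end{algorithmic}
\end{algorithm}

The answers need not be monotone in $r$, and a small error can move a reservation a long way. The next lemma shows that this does no harm.

\begin{lemma}\label{lem:stable}
With any evaluator, Algorithm~\ref{alg} returns $\varepsilon$-optimal reservations, and $G(0),\dots,G(N)$ within $\varepsilon$.
\end{lemma}

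It remains to build fast evaluators. The first one is our main technical result.

\begin{lemma}\label{lem:packet}
If $S=1$, there is an evaluator with which Algorithm~\ref{alg} takes time $\tO(N)$.
\end{lemma}

\begin{lemma}\label{lem:tile}
For any $S$, there is an evaluator with which Algorithm~\ref{alg} takes time $\tO(S^{7/2}\sqrt n\,N)$. If $\eta=1$, the time is also $\tO(S^4KN)$.
\end{lemma}

Lemmas~\ref{lem:stable}--\ref{lem:tile} together give our main theorem.

\begin{theorem}\label{thm:main}
Under A1--A3, Algorithm~\ref{alg} finds one family of virtual reservations that is $\varepsilon$-optimal for every capacity, and $G(0),\dots,G(N)$ within $\varepsilon$, in time
\begin{itemize}
\item[(a)] $\tO(N)$ for independent demands, any tariff and any efficiency;
\item[(b)] $\tO(S^4KN)$ for Markov demand, lossless storage and $K$ price tiers;
\item[(c)] $\tO(S^{7/2}\sqrt n\,N)$ for Markov demand, any tariff and any efficiency.
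\end{itemize}
\end{theorem}

The input and the output each contain at least $N$ numbers, so (a) is optimal up to the factors hidden in $\tO$.

\subsection{Optimal Sizing for Storage Investment}

Let $\pi_s\ge0$ be the cost of a unit of capacity over the horizon. The investor maximizes $G(C)-\pi_sC$. Since the whole curve is available, no further control problem has to be solved.

\begin{corollary}\label{cor:size}
Assume A1 and A2.
\begin{itemize}
\item[(a)] Under A3, a capacity and a policy whose net saving is within $3\varepsilon$ of $\max_{C\ge0}(G(C)-\pi_sC)$ can be found in the times of Theorem~\ref{thm:main}.
\item[(b)] Let the demands be independent and real valued, and let $X_i'=h\min\{\lfloor X_i/h\rfloor,D\}$ for some $h>0$. Every policy for $X'$ is feasible for $X$ with the same saving. At every capacity, the two optimal savings differ by at most $\sum_i\pi_i\E(X_i-X_i')$.
\end{itemize}
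\end{corollary}

\textbf{Remark:} Part (b) brings the continuous demands of \cite{WWYW} within reach of Theorem~\ref{thm:main}(a), at the stated discretization error.

\section{Hard Instances}\label{sec:hard}

For a fixed number of states, Theorem~\ref{thm:main} is near-linear unless dependence is combined with losses or with many tiers. Each of these two combinations can simulate a matrix product.

\begin{theorem}\label{thm:hard}
Fix a rational $\eta\in(0,1]$. From two Boolean $m\times m$ matrices one can build, in time $\tO(m^2)$, an instance satisfying A1--A3 with $S=5$, $D=1$, $n=O(m^2)$ and $\lambda=O(\log m)$. The Boolean product can be read in time $\tO(m^2)$ from any $\varepsilon$-optimal reservations for this instance. If $\eta<1$, the tariff has three tiers.
\end{theorem}

Thus time $\tO(n^\gamma)$ on either class, with $\gamma\ge1$, would give Boolean matrix multiplication in time $\tO(m^{2\gamma})$. Near-linear time would give exponent $2$, whereas the smallest exponent announced, to our knowledge, is $9/4$ \cite{OAI}. Any exponent below the $3/2$ of Theorem~\ref{thm:main}(c) would give a truly subcubic algorithm, which known combinatorial methods do not achieve \cite{CLW}. These are barriers, not unconditional lower bounds.

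\section{Conclusion}\label{sec:end}

Virtual reservations remain optimal for all capacities under conversion losses and dependent demands, provided that they may depend on the observed state. For independent tabulated demands they can be computed to high accuracy in nearly the time needed to read the input. For Markov demand with a fixed number of states, this remains true for lossless storage with a fixed number of tiers. Without either condition, it would require a major advance in matrix multiplication.

The exact exponent in the hard cases is open. Our results are asymptotic: we have not optimized the logarithmic factors or tested an implementation. Power limits and local generation are outside the model.

\begin{thebibliography}{99}
\bibitem{WWYW} Z. Wang, K. Wang, Y. Yu, and C. Wu, ``An algorithmic view on optimal storage sizing,'' arXiv:1911.03684, 2019.
\bibitem{vdV} P. M. van de Ven, N. Hegde, L. Massouli\'e, and T. Salonidis, ``Optimal control of end-user energy storage,'' \emph{IEEE Trans. Smart Grid}, vol. 4, pp. 789--797, 2013.
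\bibitem{BM} P. Berling and V. Mart\'inez-de-Alb\'eniz, ``Optimal inventory policies when purchase price and demand are stochastic,'' \emph{Oper. Res.}, vol. 59, 2011.
\bibitem{Xu} B. Xu, M. Korp{\aa}s, and A. Botterud, ``Operational valuation of energy storage under multi-stage price uncertainties,'' arXiv:1910.09149, 2019.
\bibitem{Zheng} N. Zheng, J. Jaworski, and B. Xu, ``Arbitraging variable efficiency energy storage using analytical stochastic dynamic programming,'' arXiv:2108.06000, 2021.
\bibitem{TL} P. Tseng and Z.-Q. Luo, ``On computing the nested sums and infimal convolutions of convex piecewise-linear functions,'' \emph{J. Algorithms}, vol. 21, 1996.
\bibitem{Girard} R. Girard, ``Exact value functions and sensitivities for energy storage by fast Legendre transforms,'' arXiv:2610.31213, 2026.
\bibitem{H09} N. Halman, D. Klabjan, M. Mostagir, J. Orlin, and D. Simchi-Levi, ``A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand,'' \emph{Math. Oper. Res.}, vol. 34, pp. 674--685, 2009.
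\bibitem{H15} N. Halman, G. Nannicini, and J. Orlin, ``A computationally efficient FPTAS for convex stochastic dynamic programs,'' \emph{SIAM J. Optim.}, vol. 25, 2015.
\bibitem{A21} Z. Ahmad, R. Chowdhury, R. Das, P. Ganapathi, A. Gregory, and Y. Zhu, ``Fast stencil computations using fast Fourier transforms,'' arXiv:2105.06676, 2021.
\bibitem{A23} Z. Ahmad, R. Browne, R. Chowdhury, R. Das, Y. Huang, and Y. Zhu, ``Fast American option pricing using nonlinear stencils,'' arXiv:2303.02317, 2023.
\bibitem{Gregory} A. Gregory, ``Fast stencil computations on a single arbitrarily moving interval,'' arXiv:2609.14879, 2026.
\bibitem{DKS} I. Diakonikolas, D. M. Kane, and A. Stewart, ``Optimal learning via the Fourier transform for sums of independent integer random variables,'' in \emph{Proc. COLT}, 2016.
\bibitem{OAI} OpenAI, ``An upper bound of 9/4 for the matrix multiplication exponent,'' preprint, github.com/openai/math, 2026.
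\bibitem{CLW} P. Cui, Y. Liu, and D. P. Woodruff, ``Combinatorial Boolean matrix multiplication in $n^3/2^{\Omega(\sqrt{\log n})}$ time,'' arXiv:2611.06717, 2026.
\bibitem{AD} C. Anderson and M. D. Dahleh, ``Rapid computation of the discrete Fourier transform,'' \emph{SIAM J. Sci. Comput.}, vol. 17, 1996.
\end{thebibliography}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:structure}}

Fix $C$, and count savings as negative costs. Let $J_i(s,r)$ be the least expected cost after period $i$, so that $J_n(s,r)=\rho(C-r)$. We show by backward induction that
\[
J_i(s,r)=J_i(s,0)-\int_0^r w_i(s,y)\,dy,\qquad 0\le r\le C.
\]
This holds for $i=n$. Assume it for $i$, fix the observation $(s_i,X_i)=(s',x)$, and drop the indices. From level $r$ the user minimizes
\begin{equation}\label{eq:bellman}
a(r'-r)^+-b(r-r')^+-\int_0^{r'}w(y)\,dy\qquad\text{over } r'\in[(r-x)^+,C].
\end{equation}
The slope in $r'$ is $b-w(r')$ below $r$ and $a-w(r')$ above $r$. So the objective is convex, and (\ref{eq:policy}) minimizes it.

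In the four ranges of (\ref{eq:four}), the minimum equals, respectively,
\[
-ar-\int_0^C(w-a)^+,\qquad -\int_0^r w,\qquad -b(r-U)-\int_0^U w,\qquad -bx-\int_0^{r-x}w.
\]
These pieces join continuously, and their derivative is $-\Psi=-\Phi$ almost everywhere. Taking expectations proves the claim for $i-1$. It also gives
\[
J_{i-1}(s,0)=\E\Big[J_i(s_i,0)-\int_0^C(w_i(s_i,y)-a_i)^+dy\ \Big|\ s_{i-1}=s\Big].
\]
Summing over $i$ and using $G(C)=-J_0(s_0,C)$ yields (\ref{eq:MR}). The argument used only $a\ge b$ in the observed state, so it covers state-dependent prices. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:stable}}

The searches for $a_i$ and $b_i$ see the same answers. If they ever part, the search for the lower price $b_i$ goes right. Hence $L_i(s)\le U_i(s)$.

We show that the reservations are exactly optimal for nearby prices. By backward induction we construct $\tilde a_i(s)\ge\tilde b_i(s)$, within $(n-i+1)\delta$ of $a_i$ and $b_i$, such that the reservations are crossings of the resulting curves $\tilde w_i$.

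Suppose that this is done for the periods after $i$. Then $\tilde w_i$ is produced by (\ref{eq:z}) with the altered prices. Each case of (\ref{eq:four}) selects one price or one value of the curve, so
\[
|\tilde w_i(s,r)-z_i(s,r)|\le(n-i)\delta\qquad(r\ge1).
\]
Let $M$ be the result of the search for price $c$, and put $\delta'=(n-i+1)\delta$. Either $M=0$ or the answer at $M$ exceeded $c$. In both cases $\tilde w_i(s,M)\ge c-\delta'$.

We also have $\tilde w_i(s,M+1)\le c+\delta'$. This is clear if the answer at $M+1$ was at most $c$. Otherwise $M+1>\bar r_i$, and we iterate the inequality $\Phi\le\min\{a,w(r-x)\}$. If $\bar r_i=N$, it bounds $\tilde w_i(s,M+1)$ by $\rho\le c$. If $\bar r_i=(j-1-i)D$, it bounds it by $\max_{s'}\tilde a_j(s')\le c+\delta'$.

Replace $c$ by the nearest point of $[\tilde w_i(s,M+1),\tilde w_i(s,M)]$. This moves $c$ by at most $\delta'$ and makes $M$ a crossing. Since $a_i\ge b_i$ and $L_i(s)\le U_i(s)$, the two new prices are in the right order. The induction is complete.

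Every policy withdraws at most $N$ units. As the storage starts full, it also adds at most $N$ units before the final refill. So the change of prices alters the saving of any policy, at any capacity, by at most $2nN\delta$. By Lemma~\ref{lem:structure}, our reservations lose at most $4nN\delta\le\varepsilon$.

Finally, $g_0(r)$ is within $2n^2\delta$ of $\sum_i\E(\tilde w_i(s_i,r)-\tilde a_i(s_i))^+$. Each number in the evaluator's final output is therefore within $4n^2\delta$ of the altered $MR(r)$. The prefix sums are within $4n^2N\delta+2nN\delta\le\varepsilon$ of $G$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:packet}}

Let $\ell$ be a power of two of order $\lambda+\log N$, with a sufficiently large constant. Call a quantity \emph{negligible} if it is at most $2^{-\ell}(2^\lambda N\ell)^{O(1)}$. Round each demand law $p_i$ to multiples of $2^{-\ell}$ that sum to one. This changes each step of (\ref{eq:z}) negligibly, and lets us handle means and variances exactly. For a function $f$ on $\mathbb Z$, write $\hat f(\xi)=\sum_yf(y)e^{-2\pi\mathrm iy\xi}$, where $\xi\in\mathbb R/\mathbb Z$. Words such as ``oldest'' refer to the order of the computation.

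\medskip\noindent\emph{Step 1: Increments.}
We maintain finitely supported functions $\mu$ and $\nu$, initially zero, whose tails represent the curves:
\[
z_i(r)=\rho+\sum_{y\ge r}\mu(y),\qquad g_i(r)=\sum_{y\ge r}\nu(y).
\]
Let $e_y$ be the unit mass at $y$, and drop the index $i$. Taking tails shows that (\ref{eq:z}) is the simultaneous update
\begin{equation}\label{eq:mu}
\begin{split}
\mu&\gets\mu\one_{(L,U]}+p*(\mu\one_{(U,\infty)})+(a-z(L+1))e_L+(b-z(U+1))(p*e_U-e_U),\\
\nu&\gets\nu+\mu\one_{(-\infty,L]}-(a-z(L+1))e_L.
\end{split}
\end{equation}
We must therefore compute tails, transfer a left part of $\mu$ to $\nu$, convolve a right part with $p$, and add short arrays.

\medskip\noindent\emph{Step 2: Packets.}
For a set $T$ of periods, let $P_T$ be the convolution of the $p_i$ with $i\in T$, and let $V_T$ be its variance. With $X_i^*$ an independent copy of $X_i$, define $\sigma_T\ge0$ by
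\[
\sigma_T(\xi)^2=\sum_{i\in T}\big(1-|\hat p_i(\xi)|^2\big)=\sum_{i\in T}2\,\E\sin^2\big(\pi\xi(X_i-X_i^*)\big).
\]
The function $\sigma_T$ is even, increases with $T$, and is subadditive by Minkowski's inequality. Moreover,
\begin{equation}\label{eq:sigma}
|\hat P_T|\le e^{-\sigma_T^2/2},\qquad \sigma_T(\xi)\le2\pi\sqrt{V_T}\,|\xi|,\qquad \sigma_T(\xi)\ge4\sqrt{V_T}\,|\xi|\ \text{ if }|\xi|\le\tfrac1{2D}.
\end{equation}
Suppose that $\xi,\xi'$ are within $1/(2D)$ of each other and that $\sigma_T\le t$ at both. Then $4\sqrt{V_T}|\xi-\xi'|\le2t$. Hence, if $V_T>0$,
\begin{equation}\label{eq:cover}
\{\sigma_T\le t\}\text{ is covered by $2D$ arcs of length } t/(2\sqrt{V_T}).
\end{equation}

We store $\mu$ and $\nu$ as sums of \emph{packets} $f=P_T*q$. Each packet has a \emph{seed} $q$, a \emph{history} $T$, a \emph{center} $c$ and a \emph{radius} $R$. The radius is a power of two, at least $R_0=2^{15}\ell D$. A new packet has an empty history and one of two kinds of seed.
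\begin{itemize}
\item An \emph{array} is a function on an interval of at most $R_0$ integers. Its center is the midpoint and its radius is $R_0$.
\item A \emph{smooth seed} is a product $\phi_{h,j}\tau$, where $h\ge R_0/2$ is a power of two and $\tau$ is a trigonometric polynomial with frequencies in $\frac1{32h}\mathbb Z/\mathbb Z$. Its center is $(j+1)h$ and its radius is $2h$.
\end{itemize}
The window $\phi_{h,j}$ is the indicator of $(jh,(j+1)h]$ convolved $\ell$ times with the uniform law on $\{0,\dots,h/\ell-1\}$. It is nonnegative and supported in $(jh,(j+2)h)$, and $\sum_j\phi_{h,j}=1$. At distance at least $\ell/h$ from $0$, the transform of that uniform law has modulus at most $1/2$. So $|\hat\phi_{h,j}|\le h2^{-\ell}$ there.

To \emph{move} a packet in period $i$, we add $i$ to $T$ and $\E X_i$ to $c$. We then double $R$ as long as $V_T>R^2/(16\ell)$. Call a packet \emph{grown} if its radius has ever been doubled. Thus
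\begin{equation}\label{eq:var}
V_T\le R^2/(16\ell)\ \text{ for all packets},\qquad V_T>R^2/(64\ell)\ \text{ for grown packets}.
\end{equation}

Step 3 will show that the absolute values of the entries or coefficients of each seed sum to at most $(2^\lambda N)^{O(1)}$. Granting this, packets are localized in position and in frequency, as follows.

A seed is supported within $R/2$ of its initial center. By Bernstein's inequality, the mass of $P_T$ farther than $R/2$ from its mean is at most
\[
2\exp\Big(-\frac{R^2/4}{2V_T+DR/3}\Big)\le2e^{-\ell}.
\]
So a packet has negligible total absolute mass outside $[c-R,c+R]$.

Define the \emph{spectrum} of a packet as the following subset of the grid $\frac1{8R}\mathbb Z/\mathbb Z$.
\begin{itemize}
\item If $R=R_0$, it is the whole grid.
\item If the packet is grown, it is a symmetric set that contains all grid points with $\sigma_T\le2\sqrt\ell$ and none with $\sigma_T>3\sqrt\ell$.
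\item Otherwise the seed is smooth and $R=2h$. The spectrum consists of the grid points within $2\ell/R$ of a frequency of $\tau$.
\end{itemize}
By (\ref{eq:sigma}) and the bound on $\hat\phi_{h,j}$, the transform $\hat f=\hat P_T\hat q$ is negligible at all other grid points.

\medskip\noindent\emph{Step 3: Cuts.}
To \emph{cut} at an integer $r$, we go through the radii $R$ in decreasing order. We take out of $\mu$ the \emph{group} of all packets with radius $R$ and $|c-r|\le R$, skipping $R$ if there are none. Let $F$ be their sum and $\Omega$ the union of their spectra. Form
\begin{equation}\label{eq:tau}
\tau(y)=\frac1{8R}\sum_{\xi\in\Omega}\hat F(\xi)e^{2\pi\mathrm iy\xi},
\end{equation}
letting each packet contribute to $\hat F$ only on its own spectrum. Spectra are symmetric, so $\tau$ is real. Up to negligible error, $\tau$ is the $8R$-periodization of $F$, and $F$ vanishes outside $[r-2R,r+2R]$. Hence $\tau-F$ is negligible on $[r-3R,r+3R]$.

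If $R>R_0$, we replace the group by the $O(1)$ smooth seeds $\phi_{R/4,j}\tau$ whose windows meet $[r-2R,r+2R]$. These \emph{children} of the group have radius $R/2$, and those close to $r$ join the next group. If $R=R_0$, we tabulate $\tau$ on $[r-2R,r+2R]$ by an FFT. We store the table as $O(1)$ arrays, each contained in $(-\infty,r)$ or in $[r,\infty)$, and stop.

A cut changes $\mu$ negligibly. Afterwards every packet of $\mu$ lies, up to negligible mass, in the one of these two half-lines that contains its center. So we obtain the tail at $r$ by adding the masses $\hat q(0)$ of the packets with $c\ge r$.

For (\ref{eq:mu}), we first obtain the tails at $L+1$ and $U+1$. We then cut at $L+1$ and transfer the packets with $c<L+1$ to $\nu$. Next we cut at $U+1$ and move the packets with $c\ge U+1$. The remaining terms are added as arrays.

By the doubling rule, all radii are $O(\ell N)$. Algorithm~\ref{alg} makes $\tO(n)$ cuts, and each creates $O(\log(\ell N))$ packets. Thus there are $\tO(n)$ packets in all.

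We now check that errors do not compound. The stored functions are the exact sums of the packets, with the seeds as computed. Let $\Gamma$ be the sum of the norms $\|f\|_1$ of the packets in $\mu$. Moves and transfers do not increase $\Gamma$. A cut increases it negligibly, because the windows used are nonnegative and sum to at most one. We have $0\le z_i\le\max_j a_j$. So, as long as the answers are within $1$ of $z_i$, each period adds arrays of norm $O(1+\max_ja_j)$. Hence $\Gamma=O(n(1+\max_ja_j))$. The coefficients in (\ref{eq:tau}), and the entries of the arrays made in a cut, have absolute sum at most $\Gamma+1$. This is the bound used in Step 2, and it is the same for all generations of packets.

By induction over the operations, each period therefore applies (\ref{eq:z}) to the stored tails with negligible additive error. The recursion for $z$ does not expand the supremum norm, and $g$ sums $n$ values of $z$. For $\ell$ as chosen, all answers are within $\delta$.

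\medskip\noindent\emph{Step 4: Every group has $|\Omega|=\tO(D)$.}
This is clear for $R=R_0$, so let $R>R_0$. A member of the group that is not grown is a child of a group of radius $2R$. Replace it by all members of that group, and continue until only grown packets remain. Call these the \emph{founders}. The distances in the definition of the spectrum form a geometric series. So $\Omega$ lies within $4\ell/R$ of the union of the sets $\{\sigma_T\le3\sqrt\ell\}$, where $T$ runs over the histories of the founders.

Fix $R'\ge R$, put $v=R'^2/\ell$, and consider the founders whose final radius is $R'$. For each, choose a \emph{lineage}: a chain of packets of radii $R',R'/2,\dots,R$ that leads from the founder to our group. Each later packet in the chain is a child of the group containing its predecessor. By (\ref{eq:var}), the moves of a whole lineage have total variance at most $v/12$, and those of its founder have variance above $v/64$. When a packet of radius $R''$ gives way to its successor, the center jumps by at most $4R''$. So the jumps of a lineage total at most $8R'$.

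Compare two lineages over the time during which both exist. A period that moves exactly one of them moves the one with the larger center, and increases the distance between the centers by $\E X_i$. Other periods leave this distance unchanged. Only jumps reduce it, and it ends at no more than $2R'$. Hence the periods that move exactly one of the two have total mean at most $18R'$. Since $\operatorname{Var}X_i\le D\,\E X_i$ and $R'\ge R_0$, their total variance is at most
\begin{equation}\label{eq:close}
18R'D\le v/1024.
\end{equation}

Take the lineage with the oldest founder as a reference. A single period has variance at most $D^2\le v/512$. So we can divide the lifetime of the reference into $O(1)$ consecutive intervals, in each of which its moves have variance between $v/512$ and $v/256$; the last interval may have less. By (\ref{eq:close}), during the life of any founder the reference accumulates variance at least $v/64-v/1024>2v/256$. That life therefore meets at least three intervals, and it contains an interval $I$ other than the last. Assign the founder to $I$. By (\ref{eq:close}) again, its history satisfies $V_{T\cap I}\ge v/1024$.

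The founders assigned to $I$ all exist throughout $I$. Moves preserve the order of centers and act on all centers beyond a threshold. So the sets $T\cap I$ are nested. If $T^*$ is the smallest of them, then $\sigma_{T^*}\le\sigma_T$ for each of these founders. By (\ref{eq:cover}), their sets $\{\sigma_T\le3\sqrt\ell\}$ all lie in the same $2D$ arcs of length $48\ell/R'$.

Taking the union over $I$ and $R'$, we cover $\Omega$ by $O(D\log(\ell N))$ arcs of length $O(\ell/R)$. Each arc contains $O(\ell)$ grid points, which proves the claim.

\medskip\noindent\emph{Step 5: Implementation.}
We keep the packets of $\mu$ in a balanced search tree ordered by center. A move adds constants to $c$ and to $V_T$ on a suffix, which we record lazily. Each subtree stores its total mass, the extreme values of $c-R$ and $c+R$, and the minimum of $R^2/(16\ell)-V_T$. This gives tails in time $\tO(1)$. It also finds each group member, and each packet due for doubling, in time $\tO(1)$. A packet is doubled $O(\log(\ell N))$ times and leaves $\mu$ at most once.

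Histories are not stored explicitly. Period $i$ acts on centers by the increasing map $c\mapsto c+\one\{c\ge U_i+1\}\E X_i$. Consider a dyadic block of periods that has just been completed. For each period in it, the initial centers that get moved in that period form a half-line. Sort the periods by the endpoints of these half-lines. A packet that exists throughout the block is then moved in a prefix of the sorted list.

Build a balanced binary tree over this list. For the set $T'$ at each node, store $P_{T'}$, its mean, and the coefficients of $\sigma_{T'}^2$. The endpoints are found by bisection on the initial center, which is traced through $O(\log n)$ smaller blocks. With FFT multiplication, all blocks together cost $\tO(N)$. The life of a packet is a union of $O(\log n)$ completed blocks. Tracing its initial center through them expresses its history, in time $\tO(1)$, as a disjoint union of $O(\log^2n)$ node sets.

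For a sequence $f$ on $\{0,\dots,M\}$, we tabulate the transforms of $(y/M)^kf(y)$, $k\le\ell$, on a grid of between $16M$ and $32M$ points. This takes time $\tO(M)$. Taylor expansion at the nearest grid point then gives $\hat f(\xi)$ at any $\xi$ with negligible error, in time $\tO(1)$, as in \cite{AD}. We do this for all node data and all arrays. For a smooth seed, $\hat\phi_{h,j}$ is a product of geometric sums, and only the $O(\ell)$ frequencies of $\tau$ within $\ell/h$ of $\xi$ matter. Hence $\hat f(\xi)$ and $\sigma_T(\xi)$ cost $\tO(1)$ for any packet. The transforms and product trees have logarithmic depth, so $\tO(1)$ bits of precision suffice.

To list the spectrum of a grown packet, we halve arcs of the circle down to length $1/(8R)$. We discard an arc of length $d$ if the computed $\sigma_T$ at its left endpoint exceeds $\frac52\sqrt\ell+2\pi\sqrt{V_T}\,d$. By (\ref{eq:sigma}) and (\ref{eq:var}), the surviving endpoints and their negatives form a spectrum. By (\ref{eq:cover}) and (\ref{eq:var}), only $O(\ell D)$ arcs survive each round. Together with Step 4, this shows that each of the $\tO(n)$ packets costs $\tO(D)$.

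The final output consists of the tails of $\mu+\nu$. Sort all their packets into classes by the radius $R$ and by the interval $[jR,(j+1)R)$ containing the center. As in (\ref{eq:tau}), one FFT of length $8R$ gives the sum of each class. All centers are $O(\ell N)$ in absolute value, so this costs $\tO(N)$ for each of the $O(\log(\ell N))$ radii. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:tile}}

Compute the laws of the states $s_i$ by a forward pass. Let $Z_t(r)=(z_{n-t}(\cdot,r),g_{n-t}(r),1)\in\mathbb R^{S+2}$. Step $t$ maps $Z_{t-1}$ linearly to $Z_t$. It uses the reservations of period $n+1-t$ and looks back at most $D$ levels.

\medskip\noindent\emph{Tiles.}
For $2^k\le n$ and $m\in\mathbb Z$, let $I_{k,m}=[m2^kD,(m+1)2^kD)$. The \emph{tile} $(k,j,m)$ covers the steps in $((j-1)2^k,j2^k]$. It computes $Z_{j2^k}$ on $I_{k,m}$ from $Z_{(j-1)2^k}$ on $I_{k,m-1}\cup I_{k,m}$. It is \emph{clean} if no reservation of its steps lies in this union.

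On a clean tile, each step is a convolution with a matrix polynomial of degree at most $D$. We multiply these polynomials in a balanced tree and apply the product, in time $\tO(S^32^kD)$.

A tile with $k=0$ can be done within the same bound even if it is not clean. Indeed, $\Psi(z;r,x)=v(r)+u(r-x)$. Here $u$ equals $b$ up to $U$ and $z$ beyond, while $v$ equals $a-b$ up to $L$, equals $z-b$ on $(L,U]$, and vanishes beyond $U$.

Any other tile calls five smaller ones. It first calls $(k-1,2j-1,m')$ for $m'=2m-1,2m,2m+1$, and then $(k-1,2j,m')$ for $m'=2m,2m+1$.

A query for $Z_t(r)$ is a request for $Z_{j2^k}$ on $I_{k,m}$ with $k=0$ and $j=t$. Requests are served recursively. For $j=0$ the values are known. For even $j>0$ we restrict the answer to the request $(k+1,j/2,\lfloor m/2\rfloor)$. For odd $j$ we request the two inputs and run the tile. All results are stored and reused. Only steps up to $t$ are involved, and their reservations are already known.

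\medskip\noindent\emph{Precision.}
The partial products have coefficient sums at most $(2^\lambda NS)^{O(1)}$, and the product trees have logarithmic depth. So $\tO(1)$ bits make the rounding error of each directly computed tile at most $\delta_0=\delta/(2n^2)$. An exact tile does not expand errors in $z$, and it adds at most $2^k$ times the error in $z$ to the error in $g$. By induction, the errors at time $t$ are at most $t\delta_0$ in $z$ and $t^2\delta_0$ in $g$. We therefore have an evaluator.

\medskip\noindent\emph{Counting tiles.}
Mark $(k,j,m)$ if a reservation of a step in $((j-1)2^k,j2^k]$ lies in $I_{k,m}$. Let $\beta_k\ge n/2^k$ be the number of marks at level $k$. At most $2\beta_{k+1}\le2\beta_k$ tiles of level $k+1$ fail to be clean. They call $O(\beta_k)$ tiles of level $k$.

By induction on $k$, a query for $Z_t(r)$ with $r\in I_{k,m}$ directly requests at level $k$ only the tiles $(k,\lfloor t/2^k\rfloor,m')$ with $m'\in\{m-1,m\}$. The searches for step $t$ query $Z_{t-1}$, so they use the same time index for all steps in one block. A search whose result lies in $I_{k,m}$ probes only points of $I_{k,m}$ and midpoints of the $\tO(1)$ dyadic intervals containing it. Thus each mark accounts for $\tO(1)$ tiles. The final output requests $O(n/2^k)$ more. The total time is
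\[
\tO\Big(S^3D\sum_k2^k\beta_k\Big).
\]

There are at most $2Sn$ reservations, all in $[0,N]$. So $\beta_k\le2Sn$ and $\beta_k=O(n^2/4^k)$. The geometric mean of these bounds gives $2^k\beta_k=O(\sqrt S\,n^{3/2})$, which proves the first claim.

Now let $\eta=1$, and consider a block of at most $2^k$ periods. If period $i$ is followed within the block by a period that is no more expensive, then $\bar r_i<2^kD$, and its reservations lie in $I_{k,0}$. The other periods of the block have distinct prices, so there are at most $K$ of them. Hence $\beta_k\le(KS+1)\lceil n/2^k\rceil$, which proves the second claim. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor:size}}

(a) For $r>N$ we have $w_i(s,r)=\rho$, so $MR(r)=0$. Thus $G$ is linear between consecutive integers and constant beyond $N$, and some integer $C\le N$ is optimal. Maximizing the computed net saving over these integers loses at most $2\varepsilon$. Using the computed reservations loses at most another $\varepsilon$.

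(b) Feasibility follows from $X'_i\le X_i$, and (\ref{eq:saving}) depends only on the levels. Conversely, take a policy $(r_i)$ for $X$. Put $r_0'=C$ and $r_i'=\max\{r_i,r'_{i-1}-X_i'\}$. This is feasible for $X'$, and $r_i'\ge r_i$. So it charges no more in any period and needs no larger final refill. Also,
\[
r'_{i-1}-r'_i\ge\min\{r_{i-1}-r_i,X_i'\}\ge r_{i-1}-r_i-(X_i-X_i').
\]
It therefore loses at most $\sum_i\pi_i\E(X_i-X_i')$. This policy observes the unrounded demands, but that cannot raise the optimum for $X'$. Indeed, with their history as the state, independence makes the curves (\ref{eq:w}) the same in all states, and Lemma~\ref{lem:structure} applies. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:hard}}

Let the matrices be $A$ and $B$. Put $\Lambda=m(m+1)$, $\alpha=\eta/(4\Lambda)$, and $y_k=(k+1)m$ for $1\le k\le m$. Set $f(y_k-l)=A_{kl}$ for $1\le k,l\le m$, and $f=0$ elsewhere. The curve
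\[
d(r)=\alpha(\Lambda-r+f(r))\quad(1\le r\le\Lambda),\qquad d(r)=0\quad(r>\Lambda)
\]
is nonincreasing and lies in $[0,\eta/4]$.

The states are $Z,H,F,Y,Q$, and $s_0=Z$. We list the periods from last to first, in the order of (\ref{eq:w}). Unless stated otherwise, a state is \emph{idle}: it leads to itself with zero demand, so its curve $w$ becomes $\min\{w,a_i\}$. Period $n$ has price $0$ and all states idle. Thus $\rho=0$, and all curves start at zero.

\medskip\noindent\emph{Loading $A$.}
The next $\Lambda$ periods have price $1$. In each of them $H$ leads to $H$ with demand $1$, so after $j$ of them its curve is $\one\{r\le j\}$. Let $\omega_0=1-d(1)>0$ and $\omega_j=d(j)-d(j+1)$. In the $j$-th of these periods, $F$ leads to $H$ with demand $1$ with probability $\omega_j/(\omega_0+\dots+\omega_j)$, and is idle otherwise. At the end, the curve of $F$ is $\sum_j\omega_j\one\{r\le j\}=d(r)$.

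At most $3m^2$ further periods will be listed. If $\eta<1$, they all have price $\eta$, so the tiers are $0$, $\eta$ and $1$. If $\eta=1$, the $t$-th of them has price $1-t/(6m^2)$. In both cases $b_i\ge\eta/2$ in these periods, and $a_{i+1}-b_i=\Omega(m^{-2})$ for consecutive ones. The curve of $F$ remains $d$. After period $i+1$ is processed, the curve of $H$ equals $a_{i+1}\le1$ on $[1,\Lambda]$.

\medskip\noindent\emph{Multiplying by a column.}
For each nonzero column $j$ of $B$, let $J=\{l:B_{lj}=1\}$. List one period for each $l=\max J,\dots,1$. In it, $Y$ has demand $1$. It leads to $F$ with probability $\one\{l\in J\}/|J\cap[l,m]|$, and to $Y$ otherwise.

We have $\Phi_i(w;r,1)=w(r-1)$ whenever $w(r-1)\le b_i$. So after $t$ of these periods, the curve of $Y$ at any $r>t$ is an average of values of $d$, and stays below $b_i$. At the end its value at $y_k$ is
\[
\frac1{|J|}\sum_{l\in J}d(y_k-l)=\alpha\Big(\Lambda-y_k+\bar J+\frac1{|J|}\sum_lA_{kl}B_{lj}\Big)=:Y_k,
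\]
where $\bar J$ is the mean of $J$. Put $\theta_k=\alpha(\Lambda-y_k+\bar J+1/(2m))\le\eta/4$. Then $|Y_k-\theta_k|\ge\alpha/(2m)$, and $Y_k>\theta_k$ exactly when the $(k,j)$ entry of the Boolean product is $1$.

\medskip\noindent\emph{Reading the column.}
Before passing to the next column, list one period for each $k$, and call its index $i+1$. In it, $Q$ has zero demand. It leads to $Y$ with probability
\[
p=\frac{a_{i+1}-b_i}{a_{i+1}-\theta_k}\in[a_{i+1}-b_i,\,1),
\]
and to $H$ otherwise. One idle period is listed after all the columns, so that period $i$ always exists. Then
\[
w_i(Q,y_k)-b_i=p\,(Y_k-\theta_k).
\]
The sign of this number gives the $(k,j)$ entry. Its absolute value is at least some $\Delta=\Omega(m^{-5})$, with $\Delta\le1$, common to all entries.

\medskip\noindent\emph{Making the decisions matter.}
Finally, in every period and state, replace the transition with probability $\zeta=\Delta/(2n)$ by a move to $Q$ with demand $1$. All curves lie in $[0,1]$, and $\Phi_i$ does not expand the supremum norm. So each curve changes by at most $n\zeta=\Delta/2$.

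Fix an entry $(k,j)$ in a nonzero column, with its period $i$, and take $C=y_k$. With probability at least $(1-\zeta)^{n}\zeta\ge\zeta/2$, there is no demand before period $i$ and $(s_i,X_i)=(Q,1)$. The storage is then still full, and (\ref{eq:policy}) chooses the point of $[C-1,C]$ nearest to $U_i(Q)$. On this interval, (\ref{eq:bellman}) is linear with slope $b_i-w_i(Q,C)$, whose absolute value is at least $\Delta/2$.

Declare the entry to be $1$ exactly when $U_i(Q)\ge y_k-1/2$. If this is wrong, the chosen level exceeds the minimum of (\ref{eq:bellman}) in cost by at least $\Delta/4$. The loss of a policy is the expected sum of these nonnegative excesses, so it is at least $\zeta\Delta/8=\Omega(m^{-12})$. Choose $\lambda=O(\log m)$ large enough to encode the input and to make $\varepsilon<\zeta\Delta/8$. Then any $\varepsilon$-optimal reservations give all these entries correctly. Zero columns of $B$ give zero columns of the product. \hfill$\blacksquare$

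\end{document}
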